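# Optimal Reductions from Complex Multiclass Metrics and Constraints to Cost-Sensitive Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many calls to a cost-sensitive learner are needed to optimize a general Lipschitz function of the confusion matrix under general Lipschitz constraints. With $n$ classes and functions that are Lipschitz in the $\ell_1$-norm, the answer at accuracy $\epsilon$ is $\Theta(\log(n)/\epsilon^2)$ whenever $n\ge\epsilon^{-2-c}$ for a fixed $c>0$. The upper bound needs neither convexity nor strict feasibility, and does not depend on the number of constraints. All calls are made in one round, with random class weights that depend on neither the metric nor the data. For functions that are Lipschitz in the $\ell_2$-norm, $\tilde O(1/\epsilon)$ calls in one round suffice for every $n$, which is optimal up to logarithmic factors. Both lower bounds hold for adaptive reductions with an exact oracle and polynomially many examples. For convex problems, the answers to the $O(\log(n)/\epsilon^2)$ calls can be combined in polynomial time.

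## 1. Introduction

Classifiers are often judged by a nonlinear function of their confusion matrix, such as the macro $F_1$-measure, and are often subject to coverage or fairness constraints. Most learning software solves only the cost-sensitive problem, in which the objective is linear. Narasimhan et al. (2022) connect the two by treating a cost-sensitive learner as a linear minimization oracle (LMO) over the set of achievable confusion matrices. They obtain consistent algorithms for convex and ratio-of-linear metrics under convex constraints.

A call to the oracle may require training a new model, so the number of calls is the main cost of such a reduction. Narasimhan et al. ask for lower bounds on this number, and for methods that scale to very many classes and constraints. Their algorithms also leave out general non-convex metrics, including macro $F_1$. These issues lead to one question:

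> *How many cost-sensitive classifiers are needed to solve a learning problem whose objective and constraints are general functions of the confusion matrix?*

We show that logarithmically many are enough, and that they can be trained before the problem is known. If the class weights are reciprocals of independent exponential variables, then the prediction of the Bayes optimal classifier at an instance $x$ is distributed exactly like the label of $x$. Each call therefore supplies an unbiased pseudo-label for every instance.

These pseudo-labels are too few to estimate the class probabilities in $\ell_1$, and they are strongly dependent across instances. Even so, a weighted vote over them can approximate the confusion matrix of any fixed classifier. This applies in particular to the optimal feasible classifier, whatever the shape of the metric.

**Table 1.** Calls to an exact LMO needed for optimality and feasibility gaps $O(\epsilon)$ with $K$ constraints. The first two rows are from Narasimhan et al. (2022). Theorem 11 gives the ranges of $n$ for the lower bounds.

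| Result | Assumptions | # LMO calls | Adaptive calls |
|---|---|---|---|
| Constrained GDA | convex, $\ell_2$-Lipschitz, strictly feasible | $O(K/\epsilon^2)$ | yes |
| Constrained ellipsoid | convex, $\ell_2$-Lipschitz, strictly feasible | $\tilde O((n^2+K)^2)$ | yes |
| Theorem 7 | $\ell_1$-Lipschitz | $O(\log(n)/\epsilon^2)$ | no |
| Theorem 11(a) | $\ell_1$-Lipschitz | $\Omega(\log(n)/\epsilon^2)$ | allowed |
| Theorem 10 | $\ell_2$-Lipschitz | $O(\sqrt{\log(1/\epsilon)}/\epsilon)$ | no |
| Theorem 11(b) | $\ell_2$-Lipschitz | $\Omega(1/(\epsilon\log^2(1/\epsilon)))$ | allowed |

### 1.1 Further Related Work

Earlier reductions for complex metrics and constraints choose their loss matrices adaptively and return a mixture of the oracle's answers (Narasimhan et al., 2015; Agarwal et al., 2018). The extensions to budgeted multi-label and online prediction assume a concave utility for their global guarantees (Schultheis et al., 2024; Kotłowski et al., 2024). The classical lower bounds for LMO methods rest on the sparsity of a mixture (Jaggi, 2013; Lan, 2013). They do not apply when the answers are combined instance by instance, as in stacking (Wolpert, 1992).

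A second line of work recovers class probabilities from weighted classifiers, after which any metric can be addressed by post-processing. Langford and Zadrozny (2005) and Wang et al. (2008) treat two classes. The multiclass method of Wu et al. (2010) has cost exponential in $n$, and Zeng and Zhang (2022) reduce the number of classifiers to linear in $n$. We need only logarithmically many because we do not estimate the probability vector.

Decision calibration (Zhao et al., 2021) and omniprediction (Hu et al., 2023, 2026) also seek one model that serves many downstream tasks. They use learners or auditors that see the features, whereas we may only submit a loss matrix. Casacuberta et al. (2026) prove lower bounds for algorithms that combine oracle answers pointwise, but for a conditional multiaccuracy oracle.

Our upper bounds use the exponential race, or Gumbel-max identity (Yellott, 1977; Maddison et al., 2014), exponential weights with sampled losses (Grigoriadis and Khachiyan, 1995; Nemirovski et al., 2009), Polyak's (1967) switching rule, and the sparsemax loss (Martins and Astudillo, 2016). Our lower bounds use hypercontractivity as Gavinsky et al. (2007) do in communication complexity, and hide structure by matching moments as in Diakonikolas et al. (2017).

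### 1.2 Contributions

- We show that $O(\log(n)/\epsilon^2)$ random calls suffice for any $\ell_1$-Lipschitz metric and constraints, and that $\tilde O(1/\epsilon)$ suffice in the $\ell_2$-Lipschitz case (Sections 3 and 4).
- We prove matching lower bounds for adaptive reductions. We also show that general metrics force a polynomial factor in $n$ on the oracle error (Section 5).
- We establish consistency with a plug-in oracle, handle group fairness, and recover the whole set of achievable confusion matrices from $O(\log^2(n)/\epsilon^4)$ calls (Sections 6 and 7).

These are results about oracle calls. For non-convex problems, the final selection step makes no calls but may take exponential time. Longer proofs are in Appendix A.

## 2. Preliminaries and Examples

**Notation.** Let $[n]=\{1,\dots,n\}$ with $n\ge2$, let $\Delta_n$ be the probability simplex, and let $\mathbf e_i$ be the $i$-th unit vector. Matrix norms are entrywise, and logarithms are natural.

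### 2.1 Metrics and Constraints

Let $D$ be a distribution on $\mathcal X\times[n]$ with marginal $\mu$, class probabilities $\eta(x)\in\Delta_n$ and priors $\pi$. A randomized classifier $h:\mathcal X\to\Delta_n$ has confusion matrix
$$C[h]=\mathbb E[\eta(X)h(X)^\top].$$
The set $\mathcal C$ of these matrices is convex and compact. We study the problem
$$\min_{C\in\mathcal C}\ \psi(C)\quad\text{s.t.}\quad \phi_k(C)\le0\ \ \forall k\in[K].\tag{OP}$$
We assume that (OP) is feasible and write $\psi^*$ for its value. The functions $\psi,\phi_k:\mathbb R^{n\times n}\to\mathbb R$ are 1-Lipschitz in $\ell_1$ or in $\ell_2$. Other Lipschitz constants are handled by rescaling. Lipschitz functions defined only on nonnegative matrices can be extended with the same constant, preserving convexity.

**Example 1 (Lipschitz metrics).** Every 1-Lipschitz function in $\ell_2$ is 1-Lipschitz in $\ell_1$. So is every linear metric with costs in $[-1,1]$, although its $\ell_2$ constant can be as large as $n$. With known priors, the non-convex macro $F_1$ loss
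$$1-\frac1n\sum_i \frac{2C_{ii}}{\pi_i+\sum_jC_{ji}}$$
has $\ell_1$ constant at most $2/(n\min_i\pi_i)$, which equals 2 for balanced classes.

### 2.2 Oracles and Reductions

**Definition 1 (Linear minimization oracle).** A $\rho$-approximate LMO $\Omega$ maps each $L\in[0,1]^{n\times n}$ to a classifier $\Omega(L):\mathcal X\to[n]$, measurably in $(L,x)$, such that
$$\langle L,C[\Omega(L)]\rangle\le\min_{C\in\mathcal C}\langle L,C\rangle+\rho .$$
The *exact* LMO predicts the smallest $j$ that minimizes $\sum_i\eta_i(x)L_{ij}$.

We condition on the data used to train the oracle. Confusion matrices are estimated from an independent sample $S=((x_\ell,y_\ell))_{\ell\le N}\sim D^N$, by $\hat C[h]=\frac1N\sum_\ell\mathbf e_{y_\ell}h(x_\ell)^\top$.

**Definition 2 (Reduction).** A $(T,N)$-reduction is a randomized algorithm that knows $\psi$, the $\phi_k$ and the labels in $S$. For $t=1,\dots,T$ it chooses $L^t$, possibly adaptively, and observes the predictions of $h^t=\Omega(L^t)$ on $S$. It then chooses any rule $G:[n]^T\to\Delta_n$ and outputs
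$$\bar h(x)=G(h^1(x),\dots,h^T(x)).$$

A reduction sees the features only through the oracle. Some such restriction is necessary, since otherwise it could learn $\eta$ with no calls. The algorithms of Narasimhan et al. (2022) have this form, apart from an initial classifier that some of them are given. Their rule $G$ is always a mixture.

**Example 2 (Limits of mixtures).** Suppose $\eta\equiv\mathbf e_1$ and the goal is uniform coverage, so that $\psi(C)=\|C-\mathbf e_1\mathbf 1^\top/n\|_p$ and $\psi^*=0$. The exact LMO returns constant classifiers. A mixture of $T\le n$ of them has $\psi\ge2(1-T/n)$ for $p=1$, and $\psi\ge\sqrt{1/T-1/n}$ for $p=2$. Thus mixtures attain neither of our upper bounds, even for convex metrics.

## 3. Bayes Optimal Classifiers for Random Costs

Draw independent standard exponential variables $\xi=(\xi_1,\dots,\xi_n)$ and put $\kappa=\min\{1,\xi_1,\dots,\xi_n\}$. For $c\in\{0,1,2\}$ define $L^c(\xi)\in[0,1]^{n\times n}$ by
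$$L^c_{ij}(\xi)=\begin{cases}1-\kappa\,\mathbf 1(i=j)/\xi_j,&j\ne c,\\ 1-\kappa,&j=c.\end{cases}$$
The Bayes optimal classifier for $L^c(\xi)$ predicts the class with the largest *score*. Class $j\ne c$ has score $\eta_j(x)/\xi_j$, and class $c$ has score 1. Thus $L^0(\xi)$ is equivalent to the 0-1 loss with class weights $1/\xi_i$. The other two matrices are used only in Section 4.3.

**Lemma 3 (Exponential race).** *Fix $x$ with $\eta_i(x)>0$, and say that $i$ wins if it maximizes $\eta_j(x)/\xi_j$ over $j$. Then*
$$\mathbb P(i\text{ wins},\ \xi_i\in dz)=e^{-z/\eta_i(x)}\,dz .$$
*In particular, $i$ wins with probability $\eta_i(x)$.*

*Proof.* The density is $e^{-z}\prod_{j\ne i}e^{-z\eta_j(x)/\eta_i(x)}$, and $\sum_j\eta_j(x)=1$. ∎

For the upper bounds we assume $n\rho\le1/4$ and set
$$\vartheta=\sqrt{n\rho}\,\big(5+\log(1/\sqrt{n\rho})\big),$$
with $\vartheta=0$ when $\rho=0$.

**Lemma 4 (Approximate answers).** *For each $c$, the prediction $\Omega(L^c(\xi))(X)$ differs from the Bayes optimal prediction with probability at most $\vartheta$ over $\xi$ and $X$.*

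*Proof.* See Appendix A.1. ∎

Now let $h^t=\Omega(L^0(\xi^t))$ for independent $\xi^1,\dots,\xi^T$. Given matrices $M^t\in[-1,1]^{n\times n}$ and $\gamma=\sqrt{2\log(n)/T}$, define classifiers
$$g^t_j(x)\ \propto\ \exp\Big(-\gamma\sum_{s<t}M^s_{h^s(x),\,j}\Big).\tag{1}$$

**Lemma 5 (Learning from pseudo-labels).** *Fix a classifier $h^*$ and $\delta\in(0,1)$. Suppose each $M^t$ is determined by $\xi^1,\dots,\xi^{t-1}$. With probability at least $1-\delta$,*
$$\frac1T\sum_{t=1}^T\langle M^t,C[g^t]-C[h^*]\rangle\ \le\ \alpha_1:=\sqrt{\frac{10\log(n/\delta)}T}+4\vartheta .$$
*In particular, for $M^t=\operatorname{sign}(C[g^t]-C[h^*])$, some $t$ satisfies $\|C[g^t]-C[h^*]\|_1\le\alpha_1$.*

*Proof.* See Appendix A.2. ∎

Each call is used to estimate just one linear functional, which is fixed before its weights are drawn. This is why the dependence between instances does no harm.

## 4. Algorithms for General Metrics and Constraints

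We build a parametric class $\mathcal G$ from the oracle's answers and then select
$$\bar h\in\operatorname{argmin}\big\{\psi(\hat C[g]):\ g\in\mathcal G,\ \ \phi_k(\hat C[g])\le\tau\ \ \forall k\big\}.\tag{2}$$
If no $g$ is feasible, we return an arbitrary one. The next lemma controls the estimation error for both classes that we use.

**Lemma 6 (Uniform convergence).** *Let $\mathcal G$ be the class in Algorithm 1 or Algorithm 3. With probability at least $1-\delta$,*
$$\sup_{g\in\mathcal G}\|\hat C[g]-C[g]\|_1\le\nu:=c_0\sqrt{\frac{n^2T\log(nTN)+\log(1/\delta)}N},$$
*where $c_0$ is an absolute constant.*

*Proof.* See Appendix A.3. ∎

### 4.1 Voting Algorithm for $\ell_1$-Lipschitz Metrics

> **Algorithm 1: Random Voting**
>
> 1. Draw $\xi^1,\dots,\xi^T$ and obtain all $h^t=\Omega(L^0(\xi^t))$ in parallel.
> 2. Let $\mathcal G$ consist of the classifiers $g_j(x)\propto\exp\big(\sum_tW^t_{h^t(x),j}\big)$ with $W^t\in[-\gamma,\gamma]^{n\times n}$.
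> 3. Output the solution of (2) with $\tau=\alpha_1+\nu$.

**Theorem 7 (Convergence of Random Voting).** *Let $\psi,\phi_1,\dots,\phi_K$ be 1-Lipschitz in $\ell_1$. With probability at least $1-2\delta$, Algorithm 1 satisfies*
$$\textbf{Optimality: }\ \psi(C[\bar h])\le\psi^*+\alpha_1+2\nu;$$
$$\textbf{Feasibility: }\ \phi_k(C[\bar h])\le\alpha_1+2\nu\quad\forall k\in[K].$$

*Proof.* See Appendix A.4. ∎

Both gaps are $O(\epsilon+\vartheta)$ with $T=O(\log(n/\delta)/\epsilon^2)$ calls and $N=\tilde O(n^2/\epsilon^4)$ examples.

### 4.2 Polynomial-Time Algorithm for Convex Metrics

For convex problems, one pass over the answers replaces the search in (2).

> **Algorithm 2: Random Voting for Convex Problems**
>
> 1. Obtain $h^1,\dots,h^T$ as in Algorithm 1, and put $\tau=\alpha_1+\nu$.
> 2. For $t=1,\dots,T$, form $g^t$ by (1).
>    - If $\phi_k(\hat C[g^t])>\tau$ for some $k$, let $M^t$ be a subgradient of that $\phi_k$ at $\hat C[g^t]$.
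>    - Otherwise *accept* $t$, and let $M^t$ be a subgradient of $\psi$ at $\hat C[g^t]$.
> 3. Output the accepted $g^t$ with the least $\psi(\hat C[g^t])$, or $g^1$ if there is none.

**Theorem 8 (Convergence for convex problems).** *If the functions in Theorem 7 are convex, its conclusion holds for Algorithm 2. The post-processing takes $O(Tn(N+n))$ arithmetic operations and $O(T(K+1))$ function and subgradient evaluations.*

*Proof.* See Appendix A.4. ∎

### 4.3 Thresholding Algorithm for $\ell_2$-Lipschitz Metrics

Two more calls reveal whether the winner $i$ of a race has $\xi_i<\eta_i(x)$. If it does, we have a lower bound on $\eta_i(x)$. We use half of the races to collect such bounds, and the other half to estimate the small remainder without bias.

The estimate uses the function $f:[0,1]\to[0,e]$ defined by
$$f(z)=e-e\int_z^1f(z/v)\,v e^{-v}\,dv.\tag{3}$$
Since $e\int_0^1ve^{-v}dv=e-2<1$, the right side is a sup-norm contraction on the measurable functions with values in $[0,e]$. Hence $f$ exists and is unique.

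> **Algorithm 3: Random Thresholding** (with $T=6R$ calls)
>
> 1. For $t\le2R$ and $c\in\{0,1,2\}$, obtain all $h^{t,c}=\Omega(L^c(\xi^t))$ in parallel.
> 2. Say that race $t$ *reports* $i$ at $x$ if $\xi^t_i<1$ and $h^{t,0}(x)=h^{t,c}(x)=i$, where $c=2$ if $i=1$ and $c=1$ otherwise.
> 3. Let $a_i(x)$ be the largest $\xi_i^t$ over races $t\le R$ that report $i$ at $x$, or 0 if there is none.
> 4. For $t>R$, let $r^t(x)=f(a_i(x)/\xi^t_i)\,\mathbf e_i$ if race $t$ reports $i$ at $x$ and $\xi_i^t>a_i(x)$. Otherwise let $r^t(x)=0$.
> 5. Let $\sigma$ be the Euclidean projection onto $\Delta_n$. Let $\mathcal G$ consist of the classifiers $\sigma\big((W^0)^\top a(x)+\sum_{t>R}(W^t)^\top r^t(x)\big)$ with all $W^t\in[-R,R]^{n\times n}$.
> 6. Output the solution of (2) with $\tau=\alpha_2+\nu$, where $\alpha_2$ is given below.

**Proposition 9 (Approximation in $\ell_2$).** *Fix a classifier $h^*$. With probability at least $1-\delta$, the class in Algorithm 3 contains a $g$ with*
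$$\|C[g]-C[h^*]\|_2\le\alpha_2:=\frac{63\sqrt{\log(T/\delta)\log(3/\delta)}}{T}+\frac{6T\vartheta}{\delta}.$$

*Proof.* See Appendix A.5. ∎

**Theorem 10 (Convergence of Random Thresholding).** *Let $\psi,\phi_1,\dots,\phi_K$ be 1-Lipschitz in $\ell_2$. With probability at least $1-2\delta$, Algorithm 3 satisfies*
$$\textbf{Optimality: }\ \psi(C[\bar h])\le\psi^*+\alpha_2+2\nu;$$
$$\textbf{Feasibility: }\ \phi_k(C[\bar h])\le\alpha_2+2\nu\quad\forall k\in[K].$$

*Proof.* See Appendix A.4. ∎

## 5. Lower Bounds

Our algorithms choose their calls without looking at the metric or at earlier answers. In the worst case, this loses almost nothing.

**Theorem 11 (Lower bounds on LMO calls).** *Fix $B\ge1$ and $\beta\in(0,1/2)$. There are $c>0$ and $n_0$, depending only on $B$ and $\beta$, such that the following holds for $n\ge n_0$. Suppose that either*

*(a) $p=1$, $\ n^{-\beta}\le\epsilon\le1/18$ and $T\le c\log(n)/\epsilon^2$; or*

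*(b) $p=2$, $\ n^{-1}\le\epsilon\le n^{-1/B}$ and $T\le c/(\epsilon\log^2n)$.*

*Then there are an unconstrained metric $\psi$, 1-Lipschitz in $\ell_p$, and a finite family of distributions with this property. For every $(T,N)$-reduction with the exact LMO and $N\le n^B$, some distribution in the family has*
$$\mathbb P\big(\psi(C[\bar h])\le\psi^*+\epsilon\big)\le2/n .$$
*If the metric is revealed only after the last call, the same bound holds for linear metrics.*

*Proof.* See Appendix A.6. ∎

In these ranges our algorithms need at most $n^6$ examples for large $n$. Hence Theorem 7 is optimal up to a constant factor, and Theorem 10 is optimal up to logarithmic factors.

The hard distributions share one function $\eta$, so the oracle answers each query in the same way on all of them. They differ in a dependence among a few hidden features. A near-optimal classifier must exploit this dependence, but the answers carry too few bits to locate it.

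The term $\vartheta$ requires the oracle error to be polynomially small in $n$. Some such requirement is unavoidable for general metrics.

**Proposition 12 (Dependence on the oracle error).** *For even $n$ there is a metric, 1-Lipschitz in $\ell_1$, with this property. For every $(T,N)$-reduction and $\rho>0$, there are a distribution and a $\rho$-approximate LMO for which, with probability at least $3/4$,*
$$\psi(C[\bar h])-\psi^*\ge\min\big\{1,\ \rho\sqrt{n/\log(8nT)}\big\}.$$

*Proof.* See Appendix A.7. ∎

## 6. Consistency with a Plug-in Based LMO

A plug-in LMO predicts the class that minimizes $\sum_i\hat\eta_i(x)L_{ij}$, where $\hat\eta$ is trained independently of $S$. For this oracle the factor in $n$ disappears.

**Corollary 13 (Regret bound for the plug-in LMO).** *Suppose $\mathbb E\|\hat\eta(X)-\eta(X)\|_1\le\hat\rho$. For the plug-in LMO, Theorems 7, 8 and 10 hold with the terms $4\vartheta$ and $6T\vartheta/\delta$ replaced by $2\hat\rho$.*

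*Proof.* The oracle is exact for the distribution with marginal $\mu$ and class probabilities $\hat\eta$. Apply Lemma 5 and Proposition 9 to that distribution with $\vartheta=0$. Passing to $D$ changes each of the two confusion matrices in their conclusions by at most $\hat\rho$ in $\ell_1$. Appendix A.4 then applies unchanged. ∎

The algorithms are therefore consistent for every Lipschitz instance of (OP), provided $\hat\rho\to0$, $T\to\infty$, $T\log(N)/N\to0$, and $\delta\to0$ sufficiently slowly. The bound $\hat\rho$ must be known only when there are constraints.

## 7. Extension to Fairness Metrics and Other Refinements

### 7.1 Group-based Fairness Metrics

Suppose each instance has an observed group $A(x)\in[m]$. Let the metrics be 1-Lipschitz functions of the group-specific confusion matrices in the norm $\sum_a\|C^a\|_1$. Give $M^t$ and $W^t$ an additional group index, evaluated at $A(x)$.

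The regret bound in Appendix A.2 is applied at each $x$ separately, so Lemma 5 is unchanged. Theorems 7 and 8 then hold with $n^2T$ replaced by $mn^2T$ in $\nu$. The number of calls is the same, and the oracle needs no group-specific costs.

### 7.2 Recovering All Achievable Confusion Matrices

Theorem 7 holds with high probability for each fixed problem. With more calls, one draw serves all problems at once. Let $\mathcal C_T\subseteq\mathcal C$ be the set of confusion matrices of all rules applied to the answers of Algorithm 1.

**Proposition 14 (Hausdorff approximation).** *With the exact LMO and $T$ a perfect square,*
$$\mathbb E\ \max_{C\in\mathcal C}\ \min_{C'\in\mathcal C_T}\|C-C'\|_1\le3\sqrt{2\log(2n)}\;T^{-1/4}.$$

*Proof.* See Appendix A.8. ∎

## 8. Conclusions

A general Lipschitz problem on the confusion matrix reduces to one round of $O(\log(n)/\epsilon^2)$ cost-sensitive problems, or $\tilde O(1/\epsilon)$ in the Euclidean case. With polynomially many examples, adaptive reductions cannot do substantially better.

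Three questions remain open. First, our lower bounds for a metric known in advance use a non-convex metric, and adaptive reductions may need fewer calls for convex ones. Second, the best dependence on the oracle error lies between $\sqrt n\,\rho$ and $\sqrt{n\rho}$, up to logarithms. Third, we do not know whether the exponent $1/4$ in Proposition 14 can be raised to $1/2$.

## Appendix A. Proofs

### A.1 Proof of Lemma 4 (Approximate Answers)

Fix $x$ and $s\in(0,1/2]$, and write $V_j=\eta_j(x)/\xi_j$. We first show that the gap between the two largest scores is at most $s$ with probability at most $4s$.

Let $c=0$. The variables $1/V_j$ are independent exponential clocks with total rate 1. After the first one rings, the wait for the second is exponential with rate at most 1. The gap therefore stochastically dominates $1/\Gamma_1-1/\Gamma_2$, where $\Gamma_1<\Gamma_2$ are the first arrivals of a unit-rate Poisson process. Given $\Gamma_2$, the variable $\Gamma_1$ is uniform on $(0,\Gamma_2)$. Hence
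$$\mathbb P(1/\Gamma_1-1/\Gamma_2\le s)=\mathbb E\frac{s\Gamma_2}{1+s\Gamma_2}\le2s .$$

Let $c\ne0$. A gap of at most $s$ implies one of two events.

- Some $V_j$ lies in $[1-s,1+s]$. The density of $\xi_j$ is at most 1, so this has probability at most $\sum_j2s\eta_j/(1-s^2)\le3s$.
- For some $j\ne l$ we have $1\le V_j\le V_l\le V_j+s$. This has probability at most $\sum_{j\ne l}\eta_j\cdot s\eta_l\le s$.

Given $\xi$, a wrong prediction at a point with gap above $s$ costs more than $\kappa s$. Such points have $\mu$-measure at most $\min\{1,\rho/(\kappa s)\}$. Take $s=\sqrt{n\rho}$. Since $\mathbb P(\kappa<y)\le ny$,
$$\mathbb E\min\Big\{1,\frac\rho{\kappa s}\Big\}\le\int_0^1\min\Big\{1,\frac sz\Big\}dz=s\big(1+\log(1/s)\big).$$
Adding $4s$ gives $\vartheta$. If $\rho=0$, let $s\to0$ instead. ∎

### A.2 Proof of Lemma 5 (Learning from Pseudo-labels)

At each $x$, formula (1) is the exponential weights algorithm on $n$ actions. Its loss vector at time $t$ is the row $M^t_{h^t(x)}\in[-1,1]^n$. The standard regret bound (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2) gives
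$$\sum_t\langle M^t_{h^t(x)},g^t(x)-h^*(x)\rangle\le\frac{\log n}\gamma+\frac{\gamma T}2=\sqrt{2T\log n}.$$
Let $Z_t\in[-2,2]$ be the $\mu$-integral of the $t$-th term, so that $\sum_tZ_t\le\sqrt{2T\log n}$.

Both $M^t$ and $g^t$ are independent of $\xi^t$. If $h^t$ were Bayes optimal, Lemma 3 would give
$$\mathbb E[Z_t\mid\xi^1,\dots,\xi^{t-1}]=\langle M^t,C[g^t]-C[h^*]\rangle .$$
By Lemma 4, the actual conditional expectation is within $4\vartheta$ of this value.

By the Azuma–Hoeffding inequality, with probability at least $1-\delta$ the conditional expectations sum to at most $\sum_tZ_t+\sqrt{8T\log(1/\delta)}$. Finally,
$$\sqrt{2\log n}+\sqrt{8\log(1/\delta)}\le\sqrt{10\log(n/\delta)}.\qquad∎$$

### A.3 Proof of Lemma 6 (Uniform Convergence)

Condition on the calls, which are independent of $S$. In both classes, $g$ is obtained by applying a matrix $W$ to at most $nT$ features with values in $[0,e]$, followed by the softmax or by $\sigma$. Both of these maps are 1-Lipschitz in $\ell_2$. The matrix $W$ has at most $n^2T$ entries, each bounded by $nT$.

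Changing every entry of $W$ by at most $z$ changes $g(x)$ by at most $en^2Tz$ in $\ell_1$. Hence $\mathcal G$ has a $1/N$-cover, uniform in $x$, of size $\exp(O(n^2T\log(nTN)))$.

For each $g$ in the cover and each of the $2^{n^2}$ sign matrices $M$, the quantity $\langle M,\hat C[g]\rangle$ is an average of $N$ independent variables in $[-1,1]$. Hoeffding's inequality and a union bound give the claim. ∎

### A.4 Proofs of Theorems 7, 8 and 10 (Upper Bounds)

Let $h^*$ be optimal for (OP), and assume the event of Lemma 6.

**Theorems 7 and 10.** Let $p=1$ or $p=2$, respectively. By Lemma 5 or Proposition 9, except with further probability $\delta$, some $g\in\mathcal G$ satisfies
$$\|\hat C[g]-C[h^*]\|_p\le\alpha_p+\nu=\tau .$$
This $g$ is feasible in (2) and has objective at most $\psi^*+\tau$. The same is therefore true of $\bar h$. Replacing $\hat C[\bar h]$ by $C[\bar h]$ changes each function by at most $\nu$.

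**Theorem 8.** The subgradients lie in $[-1,1]^{n\times n}$. Conditionally on $S$, each $M^t$ is determined by $\xi^1,\dots,\xi^{t-1}$. By Lemma 5, except with further probability $\delta$, some $t$ satisfies
$$\langle M^t,\hat C[g^t]-C[h^*]\rangle\le\tau.$$
If this $t$ were rejected because of $\phi_k$, convexity would give $\phi_k(\hat C[g^t])\le\phi_k(C[h^*])+\tau\le\tau$, a contradiction. So $t$ is accepted, and convexity gives $\psi(\hat C[g^t])\le\psi^*+\tau$. We conclude as above.

Each step updates $n$ scores per example and forms one $n\times n$ matrix, which gives the running time. ∎

### A.5 Proof of Proposition 9 (Approximation in $\ell_2$)

Put $\delta'=\delta/3$. In Steps 1–3 we assume that all answers are Bayes optimal. Then, almost surely, a race reports $i$ at $x$ exactly when $i$ wins and $\xi_i<\eta_i(x)$. In particular, $0\le a_i\le\eta_i$.

**Step 1: the remainder is small.** Let $u_i=\mathbb E_X[\eta_i-a_i]$ and $y=e\log(R/\delta')/R$. If $\eta_i(x)>y$, then by Lemma 3 each race reports $i$ with $\xi_i\ge\eta_i(x)-y$ with probability at least $y/e$. Hence, for every $x$,
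$$\mathbb E\,(\eta_i(x)-a_i(x)-y)_+\le\eta_i(x)e^{-Ry/e}=\eta_i(x)\,\delta'/R .$$
Summing over $i$, integrating over $x$ and using Jensen's inequality gives $\mathbb E\sum_i(u_i-y)_+\le\delta'/R$. Since $Ry\ge1$, Markov's inequality shows that $\max_iu_i\le2y$ with probability at least $1-\delta'$. Fix the first $R$ races so that this holds.

**Step 2: the estimates are unbiased.** For scalars $0\le a<\eta$, substitute
$$e^{-z/\eta}=e^{-1}+\int_z^\eta\frac z{w^2}e^{-z/w}\,dw$$
and exchange the order of integration. By (3),
$$\int_a^\eta f(a/z)e^{-z/\eta}dz=\int_a^\eta\Big[\frac{f(a/w)}e+\int_{a/w}^1f\Big(\frac{a}{wv}\Big)ve^{-v}dv\Big]dw=\eta-a .$$
Lemma 3 and $0\le f\le e$ now give, for $t>R$,
$$\mathbb E_{\xi^t}\,r^t(x)=\eta(x)-a(x),\qquad \mathbb E_{\xi^t,X}\,r^t_i(X)^2\le e\,u_i .\tag{4}$$

**Step 3: a potential argument.** Let $\Lambda(v)=\max_{q\in\Delta_n}\{\langle v,q\rangle-\frac12\|q\|_2^2\}$. Its gradient is $\sigma$, which is 1-Lipschitz. For a score function $v:\mathcal X\to\mathbb R^n$, define
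$$J(v)=\mathbb E_X\big[\Lambda(v)-\langle v,h^*\rangle+\tfrac12\|h^*\|_2^2\big].$$
Then $J\ge0$, $J(0)\le1/2$, and
$$J(v+w)\le J(v)+\mathbb E_X\langle w,\sigma(v)-h^*\rangle+\tfrac12\mathbb E_X\|w\|_2^2.\tag{5}$$

For $R\le t\le2R$, let $\Phi_t$ be the minimum of
$$J\Big((W^0)^\top a+\sum_{s=R+1}^t(W^s)^\top r^s\Big)+\frac{\|W^0\|_2^2}{2R^2}$$
over $W^0\in\mathbb R^{n\times n}$ and $W^s\in[-1,1]^{n\times n}$. The sequence $\Phi_t$ is nonincreasing and lies in $[0,1/2]$. A minimizer therefore has $\|W^0\|_2\le R$ and defines a classifier $g^t\in\mathcal G$.

Optimality in $W^0$ gives $\mathbb E_X[a(g^t-h^*)^\top]=-W^0/R^2$. Consequently,
$$\|C[g^t]-C[h^*]\|_2\le\frac1R+\|H^t\|_2,\qquad H^t:=\mathbb E_X[(\eta-a)(g^t-h^*)^\top].\tag{6}$$

The entries of row $H^t_i$ are bounded by $u_i$ in absolute value. We may thus extend the minimizer by the matrix $W^{t+1}$ with rows $-H_i^t/(eu_i)$, using a zero row when $u_i=0$. The vector $r^{t+1}(x)$ has at most one nonzero coordinate, so (4) and (5) give
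$$d_t:=\mathbb E[\Phi_t-\Phi_{t+1}\mid\xi^1,\dots,\xi^t]\ \ge\sum_{i:\,u_i>0}\frac{\|H^t_i\|_2^2}{2eu_i}\ \ge\ \frac{\|H^t\|_2^2}{4ey}.$$

Since $e^{-z}\le1-z/2$ on $[0,1]$, the exponentials of the partial sums of $d_t/2-(\Phi_t-\Phi_{t+1})$ form a supermartingale. With probability at least $1-\delta'$, therefore,
$$\sum_{t=R}^{2R-1}d_t\le1+2\log(1/\delta')\le3\log(1/\delta').$$
Some $t$ then has $\|H^t\|_2^2\le12e^2\log(R/\delta')\log(1/\delta')/R^2$. Combining this with (6) and $T=6R$ gives the first term of $\alpha_2$, because $6(1+e\sqrt{12})<63$.

**Step 4: approximate answers.** By Lemma 4 and Markov's inequality, with probability at least $1-\delta'$ the instances on which some answer differs from the Bayes optimal one have measure at most $T\vartheta/\delta'$. Apply the weights from Step 3 to the actual answers. The confusion matrix changes by at most $2T\vartheta/\delta'$, which is the second term of $\alpha_2$. ∎

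### A.6 Proof of Theorem 11 (Lower Bounds)

Let $\mathcal X=\{\pm1\}^{mb}$, viewed as $m$ blocks of $b$ coordinates, and let $\mu_0$ be uniform. A *secret* $s\in[b]^m$ selects one coordinate in each block. Write $x_s\in\{\pm1\}^m$ for the selected bits.

Let $P$ be a probability density on $\{\pm1\}^m$, relative to the uniform measure, whose Fourier coefficients satisfy $\hat P(I)=0$ for $0<|I|<d$. Let $\mu_s$ have density $P(x_s)$ relative to $\mu_0$. Below, $\mathbb E_s$ averages over a uniform secret.

#### A.6.1 Short Messages Do Not Reveal the Secret

We use the hypercontractive inequality (O'Donnell, 2014, Chapter 9): for a real function $F$ on the cube and $\theta\in[0,1]$,
$$\sum_U\theta^{|U|}\hat F(U)^2\le\big(\mathbb E|F|^{1+\theta}\big)^{2/(1+\theta)} .$$

**Lemma 15 (Hiding).** *Let $1\le R\le b$, and let $Q$ be a Markov kernel from $\mathcal X$ to a set of at most $e^{mR}$ outcomes. Then*
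$$\mathbb E_s\|Q\mu_s-Q\mu_0\|_1\le4^m(R/b)^{d/2}.$$

*Proof.* Fix an outcome $z$. Let $F=Q(z\mid\cdot)\in[0,1]$, $q_z=\mathbb E_{\mu_0}F$ and $\theta=1/R$. For $I\subseteq[m]$, let $s_I$ be the set of coordinates selected in the blocks of $I$. Then
$$\mathbb E_{\mu_s}F-\mathbb E_{\mu_0}F=\sum_{|I|\ge d}\hat P(I)\hat F(s_I),\qquad|\hat P(I)|\le1 .$$
By the Cauchy–Schwarz inequality, the mean absolute value of this difference is at most
$$\Big(\sum_{|I|\ge d}(\theta b)^{-|I|}\Big)^{1/2}\Big(\sum_I(\theta b)^{|I|}\,\mathbb E_s\hat F(s_I)^2\Big)^{1/2}.$$
The first factor is at most $2^{m/2}(R/b)^{d/2}$. Each possible set $s_I$ has probability $b^{-|I|}$ and determines $I$. The second factor is therefore at most
$$\Big(\sum_U\theta^{|U|}\hat F(U)^2\Big)^{1/2}\le q_z^{1/(1+\theta)}\le q_z^{1-\theta}.$$
By concavity, $\sum_zq_z^{1-\theta}\le(e^{mR})^\theta=e^m$. The claim follows from $e\sqrt2<4$. ∎

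Now fix one function $\eta$. Let $D_s$ have marginal $\mu_s$ and class probabilities $\eta$, and let $\mathcal C_s$ be its set of achievable confusion matrices. Define $D_0$ and $\mathcal C_0$ likewise.

**Lemma 16 (Adaptive reductions).** *Suppose $m\ge\log n$ and $T+1\le b$. Suppose that matrices $M_s\in[-1,1]^{n\times n}$ and a number $V$ satisfy, for every secret $s$,*
$$\max_{C\in\mathcal C_0}\langle M_s,C\rangle\le V,\qquad\max_{C\in\mathcal C_s}\langle M_s,C\rangle\ge V+2\epsilon.\tag{7}$$
*Put $\psi(C)=1-\max_s\langle M_s,C\rangle$ and $\zeta=4^m((T+1)/b)^{d/2}$. Then every $(T,N)$-reduction with the exact LMO is $\epsilon$-optimal with probability at most $(N+1/\epsilon)\zeta$ on some $D_s$. The same holds for the metric $1-\langle M_s,C\rangle$ if it is revealed after the calls.*

*Proof.* We bound the success probability averaged over $s$, so we may fix the reduction's random choices. The exact LMO depends only on $\eta$.

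The transcript is $z=(z_1,\dots,z_N)$, where $z_\ell=(y_\ell,h^1(x_\ell),\dots,h^T(x_\ell))$. It determines the queries, and hence classifiers $h^1_z,\dots,h^T_z$. Let $Q_z$ be the kernel
$$x\mapsto(Y,h_z^1(x),\dots,h_z^T(x)),\qquad Y\sim\eta(x).$$
It has $n^{T+1}\le e^{m(T+1)}$ outcomes.

By induction over the calls, the probability of transcript $z$ given $x_1,\dots,x_N$ is $\prod_\ell Q_z(z_\ell\mid x_\ell)$. Its likelihood ratio under $D_s$ and $D_0$ is therefore $\prod_\ell(1+\delta_\ell)$, where
$$1+\delta_\ell=\frac{Q_z\mu_s(z_\ell)}{Q_z\mu_0(z_\ell)}\ge0 .$$
The total variation distance between the two transcript laws is
$$\mathbb E_{D_0}\Big(1-\prod_\ell(1+\delta_\ell)\Big)_+\le\sum_\ell\mathbb E_{D_0}|\delta_\ell| .$$

Condition on all examples except the $\ell$-th. The transcript is then determined by $z_\ell$, so at most $n^{T+1}$ transcripts can occur. Given $x_\ell=x$, each of these has probability $Q_z(z_\ell\mid x)$. This defines a kernel $Q$ that does not depend on $s$, and the conditional expectation of $|\delta_\ell|$ equals $\|Q\mu_s-Q\mu_0\|_1$. By Lemma 15, the total variation distance averages to at most $N\zeta$.

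If $\bar h$ is $\epsilon$-optimal on $D_s$, then its confusion matrix has inner product at least $V+\epsilon$ with some $M_{s'}$. By (7), its confusion matrices under $D_s$ and $D_0$ differ by at least $\epsilon$ in $\ell_1$. Whatever rule $G$ is used, data processing gives $\|Q_z\mu_s-Q_z\mu_0\|_1\ge\epsilon$.

Under $D_0$, the transcript is independent of $s$. By Lemma 15 and Markov's inequality, this last event has probability at most $\zeta/\epsilon$. Changing the transcript law to that under $D_s$ adds at most $N\zeta$. The argument allows $G$ to depend on $s$, which proves the final claim. ∎

In both parts of the theorem, $N+1/\epsilon\le2n^B$. It remains to construct instances of (7) with $\zeta\le n^{-B-1}$.

#### A.6.2 Part (a): $\ell_1$-Lipschitz Metrics

We take $n$ sufficiently large in terms of $B$ and $\beta$. Set
$$\lambda=\frac{1-2\beta}4,\quad q=1+\lceil1/\lambda\rceil,\quad m=\lceil8\log(n+1)\rceil,\quad d=\frac m{50},\quad b=\Big\lfloor\frac{\log n}{(36q\epsilon)^2}\Big\rfloor .$$

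**The hidden dependence.** Let $\mathcal K\subseteq\{\pm1\}^m$ be the multiplicative group generated by $\lfloor\log_2n\rfloor$ independent uniform vectors. A fixed nontrivial character equals 1 on all of $\mathcal K$ with probability at most $2/n$. Otherwise its mean on $\mathcal K$ is zero.

The entropy bound on binomial sums shows that at most $e^{m/10}=O(n^{0.8})$ characters have degree below $d$. We can therefore fix $\mathcal K$, with $|\mathcal K|\le n$, whose uniform distribution has a density $P$ as required. List its elements as $v^1,\dots,v^n$, allowing repetitions.

**An ideal label distribution.** Let $\omega=18\epsilon/m$ and $\gamma=\tan\omega/\tan(m^{-1/2})$. Then $\gamma\le36\epsilon/\sqrt m<1$, and $q^2\gamma^2mb\le\log n$. For $u\in\{\pm1\}^{mb}$, define
$$w(u,x)=\prod_{l=1}^{mb}(1+\gamma u_lx_l),\qquad F_{s,j}(u)=\sin\big(\langle u_s,v^j\rangle/\sqrt m\big).$$
For uniform $u$ we have $\mathbb E_uw=1$. By independence of the coordinates,
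$$\mathbb E_u[wF_{s,j}]=\operatorname{Im}\prod_{l=1}^m\Big(\cos\tfrac1{\sqrt m}+\mathrm i\,\gamma\,(x_s)_l\,v^j_l\sin\tfrac1{\sqrt m}\Big)=r\sin\big(\omega\langle x_s,v^j\rangle\big).\tag{8}$$
Here the modulus $r$ does not depend on $x,s,j$, and $r\ge\cos^m(m^{-1/2})\ge1/2$.

**Reduction to $n$ labels.** We subsample the vectors $u$, as in the soft covering argument of Wyner (1975). Let $\tilde w=\min\{w,n^\lambda\}$. Since $\mathbb E_uw^q\le\cosh(q\gamma)^{mb}\le\sqrt n$,
$$\mathbb E_u[w-\tilde w]\le n^{-\lambda(q-1)}\,\mathbb E_uw^q\le n^{-1/2}.$$

Put $\epsilon'=n^{-\beta-\lambda/2}$, so that $n^{-1/2}\le\epsilon'\le\epsilon/12$. Draw $u^1,\dots,u^n$ independently and uniformly. Call $x$ *good* if, for $F\equiv1$ and for every $F=F_{s,j}$,
$$\Big|\frac1n\sum_i\tilde w(u^i,x)F(u^i)-\mathbb E_u[wF]\Big|\le2\epsilon'.$$
By Hoeffding's inequality, each condition fails with probability at most $2\exp(-n^\lambda/2)$. There are $nb^m+1=\exp(O(\log^2n))$ conditions. We can thus fix $u^1,\dots,u^n$ so that the bad points have $\mu_0$-measure at most $2^{-m}\epsilon'$. Because $P\le2^m$, they have measure at most $\epsilon'$ under every $\mu_s$.

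Define
$$\eta_i(x)=\frac{\tilde w(u^i,x)}{\sum_{i'}\tilde w(u^{i'},x)},\qquad (M_s)_{ij}=F_{s,j}(u^i).$$
At a good point, $\sum_i\eta_i(x)(M_s)_{ij}$ is within $4\epsilon'$ of (8). At a bad point it is within 2. Hence, for every classifier $h$, under either $D_0$ or $D_s$,
$$\Big|\langle M_s,C[h]\rangle-r\,\mathbb E\sum_jh_j(X)\sin\big(\omega\langle X_s,v^j\rangle\big)\Big|\le6\epsilon'\le\epsilon/2 .\tag{9}$$

**The gap.** The arguments of the sine lie in $[-1,1]$, where $\sin z\le z_+$. Under $\mu_0$, the sub-Gaussian maximal inequality gives
$$\mathbb E\max_j\langle X_s,v^j\rangle_+\le\sqrt{2m\log(n+1)}\le m/2 .$$
By (9), the first condition of (7) holds with $V=9r\epsilon+\epsilon/2$.

Under $\mu_s$ we have $X_s\in\mathcal K$. Predicting a class $j$ with $v^j=X_s$ achieves at least
$$r\sin(18\epsilon)-\epsilon/2\ge15r\epsilon-\epsilon/2\ge V+2\epsilon .$$
This is the second condition. The metric $\psi$ is 1-Lipschitz in $\ell_1$ because $\|M_s\|_\infty\le1$.

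If $T+1\le(4e^{B+1})^{-100}\,b$, then $\zeta\le e^{-(B+1)m}\le n^{-B-1}$. Since $b=\Theta(\log(n)/\epsilon^2)$ tends to infinity with $n$, Lemma 16 proves part (a).

#### A.6.3 Part (b): $\ell_2$-Lipschitz Metrics

Set $m=d=2\lceil(B+1)\log n\rceil$ and $b=\lfloor1/(6m^2\epsilon)\rfloor$. We use $2mb\le n$ of the labels, indexed by pairs $(l,y)\in[mb]\times\{\pm1\}$. The label of $x$ is $(l,x_l)$ for a uniform coordinate $l$.

For each coordinate $l$ selected by $s$, row $(l,y)$ of $M_s$ has the entry $y/(2\sqrt m)$ in column 1 and its negative in column 2. All other entries are zero. Then $\|M_s\|_2=1$, so $\psi$ is 1-Lipschitz in $\ell_2$. For any marginal on $\mathcal X$,
$$\max_h\langle M_s,C[h]\rangle=\frac{1}{2m^{3/2}b}\,\mathbb E\Big|\sum_{l=1}^m(X_s)_l\Big| .\tag{10}$$

For uniform $z\in\{\pm1\}^m$, let
$$\chi=\mathbb E\Big[\Big|\sum_lz_l\Big|\prod_lz_l\Big]=2^{-m}\sum_{i=0}^m(-1)^i\binom mi|m-2i| .$$
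The sum is an $m$-th finite difference of $i\mapsto|m-2i|$. The centered second difference of this function is 4 at $m/2$ and 0 elsewhere. Therefore
$$|\chi|=2^{2-m}\binom{m-2}{m/2-1}\ge\frac1{\sqrt{2m}} .$$

Take $P(z)=1+\operatorname{sign}(\chi)\prod_lz_l$. Passing from $\mu_0$ to $\mu_s$ raises (10) by
$$\frac{|\chi|}{2m^{3/2}b}\ge\frac1{2\sqrt2\,m^2b}\ge2\epsilon,$$
which proves (7).

If $T+1\le b/(16e)$, then $\zeta\le e^{-m/2}\le n^{-B-1}$. In the stated range, $b=\Theta(1/(\epsilon\log^2n))$ tends to infinity with $n$. Lemma 16 proves part (b). ∎

### A.7 Proof of Proposition 12 (Oracle Error)

Let $\lambda$ be the claimed gap. Index the labels by $(l,y)\in[n/2]\times\{\pm1\}$, and let $X$ be a uniform sign. For $v\in\{\pm1\}^{n/2}$, set
$$\eta_{(l,y)}(x)=(1+\lambda xyv_l)/n .$$
The prior $\pi$ is uniform for every $v$. Let row $(l,y)$ of $M_v$ have $yv_l$ in column 1, $-yv_l$ in column 2, and zeros elsewhere. Put $\psi(C)=1-\max_v\langle M_v,C\rangle$.

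Predicting class 1 when $x=1$ and class 2 otherwise shows that $\psi^*\le1-\lambda$. Every classifier that ignores $x$ has $\psi=1$.

Let the oracle return the best constant classifier whenever that classifier is $\rho$-optimal, and the exact answer otherwise. The best constant, with fixed tie-breaking, does not depend on $v$. Its excess loss is at most
$$\frac\lambda n\max_j\Big|\sum_lv_l\big(L_{(l,1),j}-L_{(l,-1),j}\big)\Big| .$$

Draw $v$ uniformly, and consider the run in which every answer is the best constant. Its queries are independent of $v$. By Hoeffding's inequality and a union bound, with probability at least $3/4$ all $nT$ sums have absolute value at most $\sqrt{n\log(8nT)}$. On this event every excess loss is at most $\rho$, so the actual run coincides with this one and $\bar h$ ignores $x$. Some fixed $v$ attains this probability. ∎

### A.8 Proof of Proposition 14 (Hausdorff Approximation)

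We use an entropy increment, as in correlation rounding (Raghavendra and Tan, 2012). Split the calls into $R=\sqrt T$ batches of size $R$. Given the weights, let $\mathcal F_s$ be the $\sigma$-field on $\mathcal X$ generated by the first $s$ batches of answers, and let $p_s=\mathbb E_X[\eta\mid\mathcal F_s]$.

For any $h$, the classifier $\mathbb E_X[h\mid\mathcal F_s]$ is a rule applied to the answers. Its confusion matrix is $\mathbb E_X[p_sh^\top]$. For every $s$, the distance in the proposition is therefore at most
$$H_s=\max_{M\in[-1,1]^{n\times n}}\mathbb E_X\max_j\langle M_{\cdot j},\eta-p_s\rangle .$$

Fix the first $s<R$ batches and a maximizing $M$. Let $\bar\eta(x)$ be the empirical distribution of the next batch of answers at $x$. By Lemma 3 and the sub-Gaussian maximal inequality,
$$\mathbb E\max_j|\langle M_{\cdot j},\bar\eta-\eta\rangle|\le y:=\sqrt{2\log(2n)/R}.$$
Let $j(x)$ maximize $\langle M_{\cdot j},\bar\eta(x)-p_s(x)\rangle$. This choice is $\mathcal F_{s+1}$-measurable, so
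$$H_s-2y\le\mathbb E\langle M_{\cdot j(X)},\eta-p_s\rangle=\mathbb E\langle M_{\cdot j(X)},p_{s+1}-p_s\rangle\le\sqrt{2\,\mathbb E\,\mathrm{KL}(p_{s+1}\|p_s)} .$$
The last step uses Pinsker's and Jensen's inequalities.

The expected divergences are the successive decreases in the conditional entropy of $Y$, so they sum to at most $\log n$. Averaging over $s$ bounds the expected distance by $2y+\sqrt{2\log(n)/R}\le3y$. ∎
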